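# Resolution Limits for Atomic Decompositions via a Cubic Identity

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Tang proved that atoms which achieve the atomic norm under every sign pattern must be separated, for line spectra in any dimension, spherical harmonics, and symmetric and non-symmetric tensors. His proof rests on convex duality and Bernstein's inequality. We prove all five bounds, with the same constants, using neither tool. The argument consists of expanding the cube of a finite difference and applying the triangle inequality.**

## I. INTRODUCTION

The atomic norm of a signal is the least $\ell_1$ cost of building it from a given set of atoms [1]. A decomposition that attains this cost is called atomic. For complex sinusoids, Candès and Fernandez-Granda showed that well-separated frequencies give an atomic decomposition whatever the coefficients are [2]. Tang [3, Theorem 3] proved a converse for five families of atoms: if all sign patterns are allowed, then separation is necessary.

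The proof in [3] has three steps. Duality supplies a bounded polynomial that equals $+1$ at one atom and $-1$ at another. Bernstein's inequality bounds its derivative. The mean value theorem then keeps the two atoms apart. Most of the work is inside Bernstein's inequality, which is needed with its exact constant and is usually proved by an interpolation formula, a Fourier expansion, or a study of the zeros of polynomials [4].

This paper gives a direct proof. Two close atoms lie two steps apart on a slowly oscillating curve of atoms. The high-order differences of that curve tend to zero. Expanding the cube of the difference operator shows that the size of each difference is at most a weighted average of the sizes of a lower-order and a higher-order one. The first difference must therefore be smaller than the curve itself, so each step has atomic norm less than $1$. The difference of the two atoms then has norm less than $2$, which is too small for an atomic decomposition.

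Section II fixes the notation, and Section III reviews related results. Section IV contains the whole proof, which relies on none of the cited results. Section V concludes.

## II. ATOMS AND ATOMIC DECOMPOSITIONS

### A. Atoms and atomic norms

Let $\mathcal A=\{a(\theta):\theta\in\Theta\}$ be a subset of $\mathbb R^N$ or $\mathbb C^N$. Its atomic norm is

$$\|z\|_{\mathcal A}=\inf\Big\{\sum_j|c_j| : z=\sum_j c_j\,a(\theta^j),\ \theta^j\in\Theta\Big\}, \tag{1}$$

where the sums are finite. The coefficients may be real or complex, and everything below holds under either convention.

By definition, $\|\cdot\|_{\mathcal A}$ is homogeneous, obeys the triangle inequality, and is at most $1$ on every atom. On the real span of $\mathcal A$, expanding in a fixed basis of atoms gives a constant $C$ with

$$\|z\|_{\mathcal A}\le C\|z\|_2. \tag{2}$$

**Example 1** (The five families). Here $n$, $n_\ell$ and $m$ are positive integers, and $\mathbb S^{d-1}$ is the unit sphere of $\mathbb R^d$.

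1) *1D line spectra:* $a(\theta)=(e^{ik\theta})_{0\le k\le n}$, with $\theta$ taken modulo $2\pi$.

2) *Multi-dimensional line spectra:* $a(\theta)=(e^{i\langle k,\theta\rangle})_k$, where $k\in\mathbb Z^d$ ranges over $0\le k_\ell\le n_\ell$, and each coordinate of $\theta\in\mathbb R^d$ is taken modulo $2\pi$.

3) *Spherical harmonics:* $a(x)=(Y_m^\ell(x))_\ell$ for $x\in\mathbb S^{d-1}$, where the $Y_m^\ell$ are the spherical harmonic polynomials of degree $m$.

4) *Symmetric tensors:* $a(x)=x^{\otimes m}$ for $x\in\mathbb S^{d-1}$.

5) *Non-symmetric tensors:* $a(u)=u_1\otimes\cdots\otimes u_m$ for $u_\ell\in\mathbb S^{d_\ell-1}$.

### B. Atomic decomposition

**Definition 1.** A finite sum $z=\sum_j c_j a(\theta^j)$ is an *atomic decomposition* if $\|z\|_{\mathcal A}=\sum_j|c_j|$.

In [3] the term also covers unique decompositions with positive coefficients. This makes no difference here, because the sum that we test has a negative coefficient.

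## III. KNOWN CONDITIONS FOR ATOMIC DECOMPOSITIONS

### A. Necessary separation

For real measures and 1D line spectra, Duval and Peyré showed that spikes of opposite sign must be at least $\pi/n$ apart [5, Corollary 2]. Their constant is better than the one in [3], and they obtain it from a theorem of Turán. For complex measures, Ferreira Da Costa and Dai constructed configurations of many spikes that fail at a larger separation [6]. Xu et al. treated general continuously parameterized dictionaries [7, Section 5]. Like [3], all three arguments start from a dual certificate. Condat studied the 1D atomic norm in detail, including the explicit solution for two close opposite spikes [8].

### B. Related inequalities

For scalar functions, the conclusion of Lemma 1 below is classical. It is a case of the finite-difference form of Bernstein's inequality [9, Chapter 11]. It is also known that Bernstein's inequality holds in any translation-invariant norm [4, Theorem 2.4].

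Our proof of the lemma was suggested by the argument of Bonsall and Crabb [10], who bound an element $x$ of a Banach algebra by recovering it from $\sin x$ through the arcsine series. We replace that series by one polynomial identity, a form of $3\sin x=\sin 3x+4\sin^3x$, and a maximum principle. Using the frequency bound only through high-order differences parallels the familiar derivation of Bernstein's inequality from the Landau–Kolmogorov inequalities. The contribution of this paper is the resulting short proof, which we have not seen elsewhere, and its direct use in the atomic norm.

## IV. A CUBIC IDENTITY AND THE RESOLUTION LIMIT

### A. A difference inequality

**Lemma 1.** *Let $f(t)=\sum_\omega v_\omega e^{i\omega t}$ be a finite sum with $v_\omega\in\mathbb C^N$ and real frequencies $|\omega|<1$. If $f(t)\in\mathcal A$ for every $t\in\mathbb R$, then $\|f(t+1)-f(t)\|_{\mathcal A}<1$ for every $t$.*

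*Proof:* Let $T$ be the shift $Tg(t)=g(t+1)$, and put

$$D=T-I,\qquad M_k=\sup_{t\in\mathbb R}\|D^kf(t)\|_{\mathcal A}.$$

We know that $M_0\le1$, and we show that $M_1<1$.

The operator $D$ multiplies $e^{i\omega t}$ by $e^{i\omega}-1$, and $|e^{i\omega}-1|\le|\omega|<1$. Hence the bounded functions $D^kf$ tend to zero uniformly. Their values are real combinations of atoms, so by (2) each $M_k$ is finite and $M_k\to0$.

Expanding $D^3=(T-I)^3$ gives

$$3TD=T^3-I-D^3. \tag{3}$$

Apply (3) to $D^{k-1}f$. A shift does not change a supremum over $\mathbb R$, so the triangle inequality yields

$$3M_k\le 2M_{k-1}+M_{k+2}\qquad(k\ge1). \tag{4}$$

Suppose that $M_1\ge1$. Since the sequence tends to zero, it has a largest value and a last index $k$ at which that value occurs. We have $k\ge1$ because $M_1\ge M_0$. Then $M_{k-1}\le M_k$ and $M_{k+2}<M_k$, which contradicts (4). ∎

### B. Resolution limit

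**Theorem 1** (Tang [3, Theorem 3]). *Let $\mathcal A$ be one of the families in Example 1, and let $S=\{\theta^1,\dots,\theta^r\}\subset\Theta$. Suppose that $\sum_{j=1}^r c_ja(\theta^j)$ is an atomic decomposition for all coefficients $c_j$, of any signs. Then any two distinct points of $S$, the second marked by a prime, satisfy the corresponding bound:*

1) $|\theta-\theta'|\ge 2/n$ *for 1D line spectra;*

2) $\sum_{\ell=1}^d n_\ell\,|\theta_\ell-\theta'_\ell|\ge2$ *for multi-dimensional line spectra;*

3) $\arccos\langle x,x'\rangle\ge 2/m$ *for spherical harmonics;*

4) $\arccos|\langle x,x'\rangle|\ge 2/m$ *for symmetric tensors;*

5) $\sum_{\ell=1}^m\arccos|\langle u_\ell,u'_\ell\rangle|\ge2$ *for non-symmetric tensors.*

*Parts 1) and 2) hold for any representatives modulo $2\pi$, and hence for the wrap-around distance.*

*Proof:* Suppose that two points violate the bound, and call their atoms $a$ and $a'$. We give a curve $f$ as in Lemma 1 with $f(0)=a$ and $f(2)=\pm a'$.

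*Parts 1) and 2).* Part 1) is the case $d=1$ of part 2). Take $f(t)=a\big(\theta+t(\theta'-\theta)/2\big)$. Its frequencies $\langle k,\theta'-\theta\rangle/2$ have absolute value at most $\frac12\sum_\ell n_\ell|\theta_\ell-\theta'_\ell|<1$.

*Parts 3) and 4).* In part 4), first replace $x'$ by $-x'$ if $\langle x,x'\rangle<0$, which changes $a'$ at most by a sign. In both parts the angle $\alpha$ between $x$ and $x'$ is now less than $2/m$. Write $x'=x\cos\alpha+w\sin\alpha$, where $w$ is a unit vector orthogonal to $x$ (or $w=0$ if $\alpha=0$). The curve

$$\gamma(t)=x\cos(\alpha t/2)+w\sin(\alpha t/2) \tag{5}$$

stays on the sphere, with $\gamma(0)=x$ and $\gamma(2)=x'$. Take $f(t)=a(\gamma(t))$. Its entries are polynomials of degree at most $m$ in $e^{\pm i\alpha t/2}$, so its frequencies have absolute value at most $m\alpha/2<1$.

*Part 5).* Change the signs of the $u'_\ell$ so that every $\langle u_\ell,u'_\ell\rangle\ge0$, which again changes $a'$ at most by a sign. Let $\alpha_\ell$ be the angle between $u_\ell$ and $u'_\ell$, and join these vectors by a curve $\gamma_\ell$ as in (5). Take $f(t)=\gamma_1(t)\otimes\cdots\otimes\gamma_m(t)$. Its frequencies $\frac12\sum_\ell\pm\alpha_\ell$ have absolute value at most $\frac12\sum_\ell\alpha_\ell<1$.

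In every case Lemma 1 gives

$$\|f(2)-f(0)\|_{\mathcal A}\le\|f(2)-f(1)\|_{\mathcal A}+\|f(1)-f(0)\|_{\mathcal A}<2.$$

Add the other $r-2$ atoms of $S$ to $f(2)-f(0)=\pm a'-a$. The resulting sum has $r$ coefficients equal to $\pm1$ and atomic norm less than $r$. It is not an atomic decomposition, contrary to the hypothesis. ∎

The same proof gives slightly more than [3]. The assumption $|\omega|<1$ was used only to get $|e^{i\omega}-1|<1$, which holds for all $|\omega|<\pi/3$. The constant $2$ can therefore be replaced by $2\pi/3$ in all five parts.

## V. CONCLUSIONS

The five resolution limits follow from identity (3), the triangle inequality, and the geometric decay of iterated differences. The proof needs no dual certificate and takes no derivative. It also uses none of the interpolation formulas, Fourier expansions, or information on zeros from which Bernstein's inequality is usually derived. The atoms enter only through the existence of a low-frequency curve joining two of them, so part 3) holds for any atoms on a sphere whose entries are polynomials of degree at most $m$. The argument does not reach the constant $\pi$ known for 1D line spectra [5], and we leave open whether an equally short identity does.
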